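\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xd}{\mathcal{X}_{\delta}}

\title{On the suboptimality of partially constrained stochastic MPC under cost controllability:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Model Predictive Control (MPC) can be made cheaper by imposing chance constraints on only the first part of the prediction. For such a scheme, with i.i.d.\ disturbances and no terminal ingredients, Do Nascimento, Bertolace, Papachristodoulou and Margellos bounded the average expected closed-loop cost. Their bound assumes viability, cost controllability and a positive suboptimality index. We give a shorter proof, under the same assumptions and with no loss in the constants. Once the constraints are written as infinite stage costs, the bound follows from the cost of a single shifted plan. No auxiliary optimal control problem is needed, and neither is compactness or continuity.
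\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) optimizes over a finite window, but is judged by the cost it incurs over an unbounded one. Under persistent disturbances the natural measure of this cost is its long-run average. To bound it, one needs information on how a finite plan can be continued. This information usually comes either from terminal ingredients or from a controllability assumption.

With terminal ingredients, the classical argument shifts the optimal plan by one step and appends a terminal controller \cite{mayne}. A version for stochastic systems and average costs is given in \cite{chatterjee}. Without terminal ingredients, relaxed dynamic programming (RDP) yields bounds for deterministic \cite{rantzer,pannek} and stochastic \cite{lorenzen} systems. Shortened constraint horizons were studied for deterministic systems in \cite{ch,mch}. The stochastic case is due to Do Nascimento, Bertolace, Papachristodoulou and Margellos \cite{source}, whose account of \cite{lorenzen,ch,mch} we follow. Assuming i.i.d.\ disturbances, viability and cost controllability, they obtain a drift inequality with explicit constants $\alpha$ and $c_2$. When $\alpha>0$, it bounds the average cost by $c_2/\alpha$. Their proof, the only one we know, passes through two families of shorter-horizon control problems, a lemma involving a value function at a random predicted state, and a separate RDP result.

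In this work we prove both conclusions, under those assumptions, by one chain of inequalities and a summation. The conditional chance constraint only restricts the current state and input, so it can be absorbed into the stage cost. Every plan then bounds the value function at every state, and the continuation provided by cost controllability can be used directly. The shift and the summation are classical and also underlie \cite{source}, and infinite penalties are a standard device \cite{rockafellar}. Our contribution is to show that these suffice, so that the intermediate constructions can be removed.

\section{Problem formulation}

The plant is
\begin{equation}
x_{k+1}=f(x_k,u_k,W_k),
\end{equation}
with state in $\R^n$, input in $\R^m$ and disturbance in $\mathcal W\subseteq\R^d$. We are given a stage cost $\ell:\R^n\times\R^m\to[0,\infty)$, constraint sets $\mathcal X\subseteq\R^n$ and $\mathcal U\subseteq\R^m$, and a risk level $\varepsilon\in(0,1)$.

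\begin{assumption}[Model]\label{ass:model}
The disturbances $W_k$ are i.i.d. The maps $f,\ell$ and the sets $\mathcal W,\mathcal X,\mathcal U$ are Borel.
\end{assumption}

Fix horizons $1\le\tilde N\le N$ and write $M=N-\tilde N$. Let $\mathcal K$ be any family of Borel feedbacks $\R^n\to\R^m$, for example a parameterized family $\{u(\cdot,v):v\in\R^m\}$ or the family of all Borel feedbacks. A \emph{plan} is a sequence $\pi\in\mathcal K^N$. From a state $x$ it generates the prediction
\begin{equation}\label{eq:pred}
y_0=x,\qquad y_{i+1}=f(y_i,\pi_i(y_i),W_i).
\end{equation}
The MPC of \cite{source} minimizes $\E\sum_{i=0}^{N-1}\ell(y_i,\pi_i(y_i))$ subject to the almost sure constraints
\begin{equation}\label{eq:constraints}
\begin{aligned}
\pi_i(y_i)&\in\mathcal U, && 0\le i\le N-1,\\
\mathbb P\{y_{i+1}\in\mathcal X\mid y_i\}&\ge1-\varepsilon, && 0\le i\le M.
\end{aligned}
\end{equation}

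Since $W_i$ is independent of $y_i$, the two constraints at a stage $i\le M$ say exactly that $(y_i,\pi_i(y_i))$ lies almost surely in the Borel set
\[
\mathcal Z=\big\{(x,u):u\in\mathcal U,\ \mathbb P\{f(x,u,W_0)\in\mathcal X\}\ge1-\varepsilon\big\}.
\]
Everything below holds equally for any other Borel set $\mathcal Z\subseteq\R^n\times\mathcal U$. Put $\mathcal Z_i=\mathcal Z$ for $i\le M$ and $\mathcal Z_i=\R^n\times\mathcal U$ for $i>M$. Let $L_i$ equal $\ell$ on $\mathcal Z_i$ and $+\infty$ elsewhere, and define
\begin{equation}\label{eq:value}
\begin{aligned}
J(x,\pi)&=\E\sum_{i=0}^{N-1}L_i(y_i,\pi_i(y_i)),\\
V(x)&=\inf_{\pi\in\mathcal K^N}J(x,\pi).
\end{aligned}
\end{equation}
A plan satisfying \eqref{eq:constraints} keeps its original cost, and any other plan costs $+\infty$. Thus $V$ is the MPC value function, denoted $V_{N,\tilde N}$ in \cite{source}, and the minimizers are unchanged wherever $V$ is finite.

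\begin{assumption}[Viability]\label{ass:viab}
There is a Borel set $\Xd\subseteq\mathcal X$ such that, for each $x\in\Xd$, the value $V(x)$ is finite and attained by a plan $\pi^x$. Its first input $\mu(x)=\pi^x_0(x)$ satisfies $f(x,\mu(x),w)\in\Xd$ for all $w\in\mathcal W$. Both $V$ and $\mu$ are Borel on $\Xd$.
\end{assumption}

In \cite{source} the sets $\mathcal W,\Xd$ are moreover compact and $f,\ell,V$ are continuous. Measurability of $\mu$ is implicit there in the definition of the closed-loop cost. The closed loop is $x_{k+1}=f(x_k,\mu(x_k),W_k)$ with $x_0\in\Xd$, and its average expected cost is
\begin{equation}
\bar J^{N,\tilde N}_\infty(x_0)=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E\,\ell(x_k,\mu(x_k)).
\end{equation}

\section{Main result}

\subsection{Closed-loop suboptimality with explicit constants}

For $x\in\Xd$, let $(y_i)$ be the prediction \eqref{eq:pred} under $\pi^x$ and put $\lambda_i=\E\,\ell(y_i,\pi^x_i(y_i))$, suppressing the dependence on $x$. Then
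\begin{equation}\label{eq:sum}
\lambda_0=\ell(x,\mu(x)),\qquad V(x)=\lambda_0+\dots+\lambda_{N-1}.
\end{equation}
A \emph{tail} at $x$ is a sequence $\tilde\pi\in\mathcal K^{\tilde N}$, run from the random state $y_{M+1}$ with disturbances $W_{M+1},W_{M+2},\dots$. It is \emph{admissible} if, almost surely, its first state--input pair lies in $\mathcal Z$ and all its inputs lie in $\mathcal U$. We write $\tau_0,\dots,\tau_{\tilde N-1}$ for its expected stage costs.

\begin{assumption}[Cost controllability \cite{source}]\label{ass:cc}
There are constants $C_1,C_2>0$, $\sigma_1,\sigma_2\in(0,1)$ and $\ell^0_0,\dots,\ell^0_N\ge0$ with the following property. For every $x\in\Xd$,
\begin{equation}\label{eq:cc1}
\lambda_M\le C_1\sigma_1^M\lambda_0+\ell^0_M,
\end{equation}
and some admissible tail at $x$ satisfies, for $0\le j<\tilde N$,
\begin{equation}\label{eq:cc2}
\tau_j\le C_2\sigma_1\sigma_2^j\lambda_M+\ell^0_{M+1+j}+\frac1{\tilde N}\sum_{r=0}^{M-1}\ell^0_r.
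\end{equation}
\end{assumption}

In \cite{source} the offsets $\ell^0_i$ are the expected stage costs from $x=0$, under the optimal plan up to stage $M$ and an optimal tail afterwards. We allow any nonnegative values. Define
\begin{equation}\label{eq:constants}
\begin{aligned}
\gamma&=C_2\sigma_1\frac{1-\sigma_2^{\tilde N}}{1-\sigma_2}, &
\alpha&=1-C_1\sigma_1^M\gamma,\\
c&=\gamma\ell^0_M+\sum_{i\ne M}\ell^0_i, &
c_2&=\max\{1,\gamma\}\sum_{i=0}^N\ell^0_i,
\end{aligned}
\end{equation}
where $i$ ranges over $0,\dots,N$. Here $\alpha$ and $c_2$ are the constants of \cite{source}, and $c\le c_2$.

\begin{proposition}[Drift and average cost]\label{prop:main}
Let $1\le\tilde N\le N$, and let Assumptions \ref{ass:model}, \ref{ass:viab} and \ref{ass:cc} hold. Then, for all $x\in\Xd$,
\begin{equation}\label{eq:drift}
\E\,V(f(x,\mu(x),W_0))+\alpha\,\ell(x,\mu(x))\le V(x)+c.
\end{equation}
If $\alpha>0$, then for all $x_0\in\Xd$ and $T\ge1$,
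\begin{equation}\label{eq:finite}
\frac1T\sum_{k=0}^{T-1}\E\,\ell(x_k,\mu(x_k))\le\frac c\alpha+\frac{V(x_0)}{\alpha T},
\end{equation}
and hence $\bar J^{N,\tilde N}_\infty(x_0)\le c/\alpha\le c_2/\alpha$.
\end{proposition}

The proof is in Section \ref{app:main}, and the only outside result it uses is Tonelli's theorem. Taking $2\le\tilde N\le N-1$ and replacing $c$ by $c_2$ gives the main result of \cite[Sec.~III]{source}.

\begin{remark}[Comparison of the proofs]
The proof in \cite{source} splits the optimal cost at the successor state into three parts. It bounds their sum by shifted stage costs plus the value of an auxiliary problem at the random state $y_{M+1}$. A second optimality comparison then replaces that value by the cost of the assumed tail. We make one optimality comparison, in the original problem, and never examine the optimizer at the successor state. By \eqref{eq:value}, we also need not verify feasibility from individual successor states. Finally, $V\ge0$ replaces the compactness and continuity used in \cite{source} to pass to the limit.
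\end{remark}

\begin{remark}[Conventions]
We have made explicit two conventions on which the shift in \cite{source} also relies. The same family $\mathcal K$ is available at every stage, and the tail feedbacks are chosen from it given $x$. The result is unchanged if the input constraint, for plans and tails alike, is required for every disturbance sequence rather than almost surely. One then also sets $J=+\infty$ on plans violating this requirement. The plan used in the proof is unaffected, because each of its realizations continues a realization from $x$.
\end{remark}

\subsection{The linear quadratic case}

Let $f(x,u,w)=Ax+Bu+Gw$ and $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Let $W_0$ have mean zero and finite covariance $\Sigma_W$. The inputs in \cite[Sec.~III-C]{source} are $v_i+K(y_i-z_i)$, where $z_i=\E y_i$ and $A_{\rm cl}=A+BK$ is Schur. For a fixed initial state, the invertible substitution $b_i=v_i-Kz_i$ identifies them with plans from
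\[
\mathcal K=\{y\mapsto Ky+b:\ b\in\R^m\}.
\]
The affine conditional chance constraints used there only change $\mathcal Z$. Proposition \ref{prop:main} therefore covers this setting.

The error $e_i=y_i-z_i$ satisfies $e_0=0$ and $e_{i+1}=A_{\rm cl}e_i+GW_i$, whatever the $b_i$ are. Hence the expected cost at stage $i$ is the nominal cost $\ell(z_i,v_i)$ plus
\[
s_i=\sum_{r=0}^{i-1}\operatorname{tr}\big((Q+K^\top RK)A_{\rm cl}^rG\Sigma_WG^\top(A_{\rm cl}^r)^\top\big).
\]
The nominal costs of the optimal plan and of a tail are thus $\bar\lambda_i=\lambda_i-s_i\ge0$ and $\bar\tau_j=\tau_j-s_{M+1+j}\ge0$. In \cite{source}, $\alpha$ is computed from nominal costs and $c_2=\max\{1,\gamma\}\sum_{i=0}^Ns_i$. Cancelling the variance terms, as is customary in linear stochastic MPC \cite{cannon}, leaves only the last summand.

\begin{proposition}\label{prop:lq}
In this setting, let Assumptions \ref{ass:model} and \ref{ass:viab} hold. Suppose that Assumption \ref{ass:cc} holds with $\bar\lambda_i,\bar\tau_j$ in place of $\lambda_i,\tau_j$, with zero offsets, and with the same notion of admissible tail. If $\alpha>0$, then $\bar J^{N,\tilde N}_\infty(x_0)\le s_N/\alpha$ for all $x_0\in\Xd$.
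\end{proposition}

The proof is in Section \ref{app:lq}. Since $A_{\rm cl}$ is Schur, the numerator $s_N$ is bounded in $N$, whereas $c_2\ge Ns_1$.

\section{Conclusion}

Under i.i.d.\ disturbances, viability and cost controllability, the drift inequality of \cite{source} follows from the cost of one shifted plan. For $\alpha>0$, summing it gives the average cost bound. The argument needs no auxiliary value functions, and it replaces the topological hypotheses by measurability. As in \cite{source}, viability and cost controllability must still be verified for the system at hand.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

Fix $x\in\Xd$, take the tail $\tilde\pi$ of Assumption \ref{ass:cc}, and set
\[
\hat\pi=(\pi^x_1,\dots,\pi^x_M,\tilde\pi_0,\dots,\tilde\pi_{\tilde N-1})\in\mathcal K^N.
\]
Started at $y_1=f(x,\mu(x),W_0)$ and driven by $W_1,W_2,\dots$, this plan retraces stages $1,\dots,M$ of the optimal prediction and then the tail. Almost surely, its first $M+1$ state--input pairs lie in $\mathcal Z$ and all its inputs lie in $\mathcal U$, so it pays no penalty. Since $V\le J(\cdot,\hat\pi)$ everywhere,
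\begin{align}
\E\,V(y_1)&\le\E\,J(y_1,\hat\pi)=\sum_{i=1}^M\lambda_i+\sum_{j=0}^{\tilde N-1}\tau_j\label{eq:key}\\
&\le V(x)-\lambda_0+\gamma\lambda_M+\sum_{i\ne M}\ell^0_i\notag\\
&\le V(x)-\alpha\lambda_0+c.\notag
\end{align}
The equality is Tonelli's theorem, as $y_1$ is independent of $W_1,W_2,\dots$. The second line uses \eqref{eq:sum}, $\lambda_i\ge0$, and the sum of \eqref{eq:cc2} over $j$. The third uses \eqref{eq:cc1} and \eqref{eq:constants}. This proves \eqref{eq:drift}.

Now let $\alpha>0$. The closed-loop state $x_k$ lies in $\Xd$ and is independent of $W_k$. Taking expectations of \eqref{eq:drift} at $x=x_k$ gives, by induction on $T$,
\[
\E\,V(x_T)+\alpha\sum_{k=0}^{T-1}\E\,\ell(x_k,\mu(x_k))\le V(x_0)+Tc.
\]
Drop $\E\,V(x_T)\ge0$ and divide by $\alpha T$ to obtain \eqref{eq:finite}. Letting $T\to\infty$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:lq}}\label{app:lq}

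Line \eqref{eq:key} holds for every admissible tail. Together with \eqref{eq:sum} and $s_0=0$, it gives
\begin{align*}
\E\,V(y_1)&\le\sum_{i=1}^M\bar\lambda_i+\sum_{j=0}^{\tilde N-1}\bar\tau_j+\sum_{i=1}^Ns_i,\\
V(x)&\ge\lambda_0+\sum_{i=1}^M\bar\lambda_i+\sum_{i=1}^{N-1}s_i.
\end{align*}
By hypothesis, $\sum_j\bar\tau_j\le\gamma\bar\lambda_M\le(1-\alpha)\lambda_0$. Subtracting yields \eqref{eq:drift} with $s_N$ in place of $c$, and the last paragraph of Section \ref{app:main} applies unchanged. \hfill$\blacksquare$

\end{document}
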